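\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\newcommand{\result}[2]{\par\medskip\noindent\textbf{#1 (#2).}\ }
\newcommand{\cN}{\mathcal N}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\conv}{conv}

\title{\bfseries No Cheapest Machine for a Driven Ring\\[4pt]
\large Finite Optimizers for Reset Laws, Divergence of the Optimal Architecture,\\ and the Height of the Dissipation Floor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Among all finite Markov machines that generate a given signal exactly, is there one that dissipates least? Aznagulov proved that there is once the number of hidden states is capped or priced. He left the unrestricted question open for the laws $P_q$ obtained by watching one site of a driven three-state ring. We show that the answer is no for every $0<q<1$, and likewise for one site of a uniformly driven ring of any length at least three. This follows from a structure theorem for two-symbol alternating renewal laws in which one dwell time is exponential. Suppose a finite machine of finite entropy production is optimal over all sizes, and merge its states carrying the exponential symbol. The result consists of reversible pieces and of pieces that lump to symmetric three-state cycles, all joined at the merged state, and the two decay rates of each such cycle differ by a factor larger than four. We also prove a lower bound on entropy production, for every finitely realizable law of finite cost, in terms of the rate, mean, initial density and tail exponent of the sojourns in an observed set. For the infimal cost $V_\infty(P_q)$ it gives
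\[
\tfrac23(1-q)\log\tfrac1q+\tfrac43(1-\sqrt q)^2\le V_\infty(P_q)<(1-q)\log\tfrac1q .
\]
The lower bound is asymptotically exact both as $q\to1$ and as $q\to0$. At $q=1/20$ it raises the known floor from $0.1025$ to $2.7010$, against a known upper bound of $2.7362$.
\end{abstract}

\section{The question: does the optimal architecture stop growing?}

A stationary signal has many hidden Markov explanations, and they dissipate at different rates. Write $V_n(P)$ for the least entropy production of an exact realization of the law $P$ with at most $n$ states, and $V_\infty(P)=\inf_nV_n(P)$. Aznagulov \cite{Az} proved that every finite $V_n(P)$ is attained, and that an optimum over all sizes exists when each state carries a price $\kappa>0$. As $\kappa\downarrow0$, the selected machine either settles at a finite size or grows without bound.

Which of the two happens is the problem left open in \cite{Az}. Its test family $P_q$ is the signal produced by one site of a three-state ring with forward rate $1$ and backward rate $q$. The signal is symmetric under time reversal, but every machine that produces it must dissipate. It was known that $0.1025\le V_\infty(P_{1/20})<2.7362$, and that at this $q$ the ring itself is not optimal. Improving particular machines cannot decide the problem, since a larger machine of unrelated design might still be optimal.

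We study a hypothetical optimizer instead. It must withstand the insertion of one extra, rarely visited state, and this requirement nearly determines it.

\begin{center}
\begin{tabular}{@{}p{0.45\textwidth}p{0.49\textwidth}@{}}
\toprule
\textbf{Question} & \textbf{Answer}\\
\midrule
What can a finite optimizer look like, for a two-symbol renewal law with one exponential dwell? & Up to merging and lumping, reversible pieces and symmetric triangles with decay-rate ratio above $4$ (Theorem A).\\[4pt]
Can every finite realization of $P_q$ be improved? & Yes, for all $0<q<1$, and also for longer uniform rings (Corollary A.1).\\[4pt]
How large is $V_\infty(P_{1/20})$? & Between $2.7010$ and $2.7362$ (Theorem B, Corollary B.1).\\[4pt]
How does $V_\infty(P_q)$ behave at the endpoints? & It is asymptotic to $(1-q)^2$ as $q\to1$ and to $\frac23\log(1/q)$ as $q\to0$ (Corollary B.1).\\[4pt]
Are the triangles permitted by Theorem A ever optimal? & Not decided here.\\
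\bottomrule
\end{tabular}
\end{center}

\section{Definitions and a guide to the proofs}

A realization of $P$ is a finite irreducible continuous-time Markov chain with a deterministic observation map whose stationary observed path law is $P$. With stationary fluxes $F_{xy}$, its cost is
\[
\sigma=\sum_{\{x,y\}}J(F_{xy},F_{yx}),\qquad J(a,b)=(a-b)\log(a/b),
\]
where $J(0,0)=0$ and a one-way edge has infinite cost.

A \emph{reset law} is a stationary alternating renewal law on $\{A,B\}$ whose $A$-dwell is exponential, with rate $s$. We write $f$ for its $B$-dwell density, $m$ for the mean of $f$, and $r=1/(s^{-1}+m)$ for the rate of $B$-sojourns. Realizations may have any number of states of either symbol.

\paragraph{Networks.} A \emph{network} $\cN$ consists of a finite set $I$ of phases with masses $\beta_i>0$, a hub $0$, and fluxes $F_{xy}\ge0$ between distinct points of $I_0=I\cup\{0\}$. We require that inflow equals outflow at every point, that $F_{xy}>0$ if and only if $F_{yx}>0$, and that the graph of positive fluxes is connected. Its cost $\sigma(\cN)$ is given by the formula above. For $i\in I$ and $y\ne i$ put
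\[
Q_{iy}=F_{iy}/\beta_i,\quad Q^*_{iy}=F_{yi}/\beta_i,\quad t_i=Q_{i0},\quad t_i^*=Q^*_{i0},\quad \alpha_i=F_{0i},
\]
and choose $Q_{ii}=Q^*_{ii}$ so that each row sums to zero over $I_0$. With $S=(Q_{ij})_{i,j\in I}$, the \emph{profile} of $\cN$ is
\[
\rho(u)=\alpha e^{uS}t,\qquad u\ge0 .
\]
Balance says $\alpha=-\beta S$, so $\int\rho=\sum\alpha_i$ and $\int u\rho=\sum\beta_i$. Gluing networks at the hub adds both profiles and costs. Multiplying all masses and fluxes by a constant multiplies both by that constant. A network is \emph{optimal} if no network with the same profile costs less.

A \emph{petal} is a network that stays connected when the hub is deleted. Every network is glued from petals, and the petals of an optimal network are optimal. For a petal, Perron--Frobenius theory gives a simple eigenvalue $-\ell<0$ of $S$ whose real part exceeds that of all the others. Moreover $\rho>0$ on $[0,\infty)$, and $e^{\ell u}\rho(u)$ has a positive limit. A petal of zero cost is called \emph{reversible}. Its profile is $\langle t,e^{uS}t\rangle_\beta$ with $S$ self-adjoint, hence a nonnegative combination of exponentials.

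\result{Lemma 1}{reduction to networks}
Take a finite-cost realization of any law, and a set $C$ of symbols that the signal enters and leaves. Let $r$ and $f$ be the rate and the duration density of sojourns in $C$. Merging all states whose symbol is outside $C$ gives a network with profile $rf$ and no greater cost. For a reset law, conversely, every network with profile $rf$ gives a realization of the same cost.

\begin{proof}
Merging preserves the entrance fluxes, the exit rates and the rates inside $C$, so the profile is $rf$. The log-sum inequality shows that the cost does not increase. For the converse, give the hub mass $r/s$ and symbol $A$. The masses sum to $r/s+rm=1$, the hub has exit rate $s$, and visits to it are regeneration times.
\end{proof}

\paragraph{Symmetric triangles.} Let $p>p'>0$ and $\delta>0$. A \emph{symmetric triangle} has two phases $\pm$ of equal mass $\beta$, with
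\[
t_+^*=t_-=p,\qquad t_+=t_-^*=p',\qquad Q_{+-}=e^{\delta}Q_{-+}=\frac{p-p'}{1-e^{-\delta}} .
\]
Its cycle affinity is $\Delta=\delta+2\log(p/p')$, and its cost is $\beta(p-p')\Delta\le\Delta\int\rho$. The diagonal entries of $S$ are equal, and its eigenvalues are $-\ell$ and $-H$, where
\[
\ell=p'\,\frac{e^{\Delta/2}+1}{e^{\delta/2}+1},\qquad H=p'\,\frac{e^{\Delta/2}-1}{e^{\delta/2}-1}.
\]
Exponentiating $S$ gives, for some $c>0$,
\begin{equation}\label{tri}
\rho(u)=c\,\big[e^{-\ell u}-\tanh^2(\Delta/4)\,e^{-Hu}\big],\qquad \frac{\ell}{H}=\frac{\tanh(\delta/4)}{\tanh(\Delta/4)} .
\end{equation}
All values $c>0$, $\Delta>0$ and $0<\ell<H$ occur. A petal \emph{lumps} to a triangle if its phases fall into two strongly lumpable classes, and summing masses and fluxes over the classes gives that triangle with no change of cost. Lumping preserves the profile.

Theorems A and B are the main results, and neither depends on \cite{Az}. The work behind Theorem A is done in Section \ref{tech}.

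\section{What a finite optimum must look like}

\result{Theorem A}{structure of finite optimizers}
Let $P$ be a reset law with $V_\infty(P)<\infty$, and suppose a finite realization attains $V_\infty(P)$. Merge its $A$-states into a hub. Then each petal either is reversible or lumps to a symmetric triangle with
\[
H>4\ell .
\]
Consequently the dwell density has the form
\begin{equation}\label{spec}
f(u)=\sum_{j=1}^dc_je^{-\lambda_ju},\qquad 0<\lambda_1<\dots<\lambda_d,\quad c_j\ne0,
\end{equation}
and $c_j>0$ whenever $\lambda_j\le4\lambda_1$.

\begin{proof}
By Lemma 1 the merged network is optimal, and so is each petal. By Proposition 6, a petal of positive cost lumps to a symmetric triangle. This triangle is again optimal, so Proposition 7 gives $H>4\ell$.

Summing the petal profiles gives \eqref{spec}. Each profile is positive, so none decays more slowly than $f$, and every triangle has $\ell\ge\lambda_1$. Negative terms therefore occur only at rates $H>4\lambda_1$.
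\end{proof}

Thus a nonreal pole of the Laplace transform of $f$ rules out a finite optimizer. So does a repeated pole, or a negative weight at a rate at most $4\lambda_1$.

For $N\ge3$ and $0<q<1$, let $P_{N,q}$ be the reset law obtained by watching one site of the $N$-site ring with forward rate $1$ and backward rate $q$. The family of \cite{Az} is $P_q=P_{3,q}$.

\result{Corollary A.1}{driven rings have no cheapest realization}
For every $N\ge3$ and $0<q<1$, every finite realization of $P_{N,q}$ is strictly improved by another. Moreover
\[
V_n(P_{N,q})>V_\infty(P_{N,q})>0\qquad\text{for all }n,
\]
and the number of states in a minimizer of $\sigma+\kappa\cdot(\text{number of states})$ tends to infinity as $\kappa\downarrow0$.

\begin{proof}
The ring has finite cost. On the hidden sites $k=1,\dots,N-1$, the matrix $S$ has right eigenvectors $q^{k/2}\sin(jk\pi/N)$ and dual left eigenvectors $\frac2Nq^{-k/2}\sin(jk\pi/N)$. The decay rates are
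\[
\lambda_j=(1-\sqrt q)^2+4\sqrt q\,\sin^2\frac{j\pi}{2N},\qquad 1\le j\le N-1 .
\]
The entrance law is $(e_1+qe_{N-1})/(1+q)$ and the exit vector is $qe_1+e_{N-1}$. Hence
\[
c_j=\frac{2q\sin^2(j\pi/N)}{N(1+q)}\big(1-(-1)^jq^{N/2}\big)\big(1-(-1)^jq^{-N/2}\big).
\]
So $c_1>0$ and $c_2<0$, while $\sin2x\le2\sin x$ gives $\lambda_2<4\lambda_1$. By Theorem A the infimum is not attained, which is the first assertion.

The rest follows from three results of \cite{Az}. Every finite $V_n$ is attained (Theorem 5 there). The infimum $V_\infty$ is positive when a sojourn density is not completely monotone (Theorem D there). The priced optimal state count diverges exactly when $V_\infty$ is not attained (Theorem C(5) there).
\end{proof}

\section{The height of the floor}

Corollary A.1 says that the costs approach their infimum without reaching it. To locate the infimum we bound two parts of the dissipation separately. The initial value of the sojourn density controls the part at the boundary of the observed set, and the tail controls the part inside.

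\result{Theorem B}{a floor from the two ends of the sojourn density}
Let $P$ be any law with a finite-cost realization, and let $C$ be a set of symbols that the signal enters and leaves. Let $r$, $f$ and $m$ be the rate, the continuous duration density and the mean duration of sojourns in $C$. Put
\[
\ell=-\lim_{u\to\infty}u^{-1}\log f(u),\qquad \eta=\sqrt{(1-mf(0))_+}\,.
\]
Then
\[
V_\infty(P)\ \ge\ 4r\,\big[\eta\artanh\eta+(m\ell-1)_+\big].
\]

\begin{proof}
By Lemma 1 it suffices to bound the cost of a network with profile $rf$. Split it as $\sigma_{\rm hub}+\sigma_{\rm in}$, according to whether an edge meets the hub.

The vectors $a_i=F_{0i}/r$ and $b_i=F_{i0}/r$ are probability vectors with the same support. We have $f(0)=r\sum a_ib_i/\beta_i$ and $\sum\beta_i=rm$. By Cauchy--Schwarz, $\gamma=\sum\sqrt{a_ib_i}$ satisfies $\gamma^2\le mf(0)$. With $y_i=\frac12\log(a_i/b_i)$ on the support,
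\[
\sigma_{\rm hub}=4r\sum\sqrt{a_ib_i}\;y_i\sinh y_i,\qquad \sum\sqrt{a_ib_i}\,\cosh y_i=1 .
\]
The function $y\sinh y$ is convex in $\cosh y$, because its derivative in that variable is $1+y\coth y$, which increases with $|y|$. Let $y\ge0$ solve $\cosh y=1/\gamma$. Jensen's inequality gives $\sigma_{\rm hub}\ge4r\,y\tanh y$. Since $\tanh y=\sqrt{1-\gamma^2}\ge\eta$, this is at least $4r\eta\artanh\eta$.

Next let $h>0$ restrict to a right Perron vector on each petal. No petal decays more slowly than $f$, so $-Sh\ge\ell h$. Therefore
\[
rm\ell\le\sum_i\beta_i\frac{(-Sh)_i}{h_i}=r+\sum_{i\ne j\in I}F_{ij}\Big(1-\frac{h_j}{h_i}\Big)\le r+\sum_{\{i,j\}\subset I}\big(\sqrt{F_{ij}}-\sqrt{F_{ji}}\big)^2\le r+\frac{\sigma_{\rm in}}4 .
\]
Also $\sigma_{\rm in}\ge0$. Adding the two bounds proves the theorem.
\end{proof}

\result{Corollary B.1}{the cost of the three-state signal}
For $0<q<1$,
\begin{equation}\label{two}
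\tfrac23(1-q)\log\tfrac1q+\tfrac43(1-\sqrt q)^2\ \le\ V_\infty(P_q)\ <\ (1-q)\log\tfrac1q .
\end{equation}
Furthermore,
\begin{align*}
V_\infty(P_q)&=(1-q)\log\tfrac1q+O\big((1-q)^4\big)&&(q\to1),\\
V_\infty(P_q)&=\tfrac23\log\tfrac1q+O(1)&&(q\to0).
\end{align*}

\begin{proof}
For $P_q$ we have $r=(1+q)/3$, $m=2/(1+q)$, $f(0)=2q/(1+q)$ and $\ell=1+q-\sqrt q$. Thus $\eta=(1-q)/(1+q)$, and Theorem B gives the lower bound. The upper bound is the cost of the ring, and it is strict by Corollary A.1.

For $q=e^{-2y}$ the two sides of \eqref{two} differ by $\frac13e^{-y}[4y\sinh y-8(\cosh y-1)]=O(y^4)$ as $y\to0$. Proposition 8 supplies the matching upper bound as $q\to0$.
\end{proof}

At $q=1/20$, \cite[Proposition 11]{Az} gives an exact seven-state realization of cost below $2.736108$. Hence
\[
2.7010<V_\infty(P_{1/20})<2.7362 .
\]

\begin{center}
\begin{tabular}{@{}cccl@{}}
\toprule
$q$ & best floor in \cite[Table 1]{Az} & floor \eqref{two} & upper bound in \cite{Az}\\
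\midrule
$0.01$ & $0.1417$ & $4.119$ & $4.320$ (numerical)\\
$0.05$ & $0.1025$ & $2.701$ & $2.7362$ (exact realization)\\
$0.20$ & $0.0326$ & $1.265$ & $1.276$ (numerical)\\
$0.50$ & $0.00594$ & $0.3454$ & $0.3466$ (the ring)\\
$0.80$ & $0.00079$ & $0.04461$ & $0.04463$ (the ring)\\
\bottomrule
\end{tabular}
\end{center}

\section{What is settled, and what remains open}

Section 6 of \cite{Az} lists three possible behaviors at zero price. Corollary A.1 places every $P_q$ in the second: unbounded growth of the architecture above a positive floor. It follows that neither the dimension cap nor the positive price can be removed from the attainment theorems of that paper, even for a signal generated by three states.

Theorem A gives necessary conditions only. We do not prove that any symmetric triangle is optimal, so we do not claim that the factor four is best possible. The structure of optimizers outside the class of reset laws, the exact value of $V_\infty(P_q)$, and the rate at which $V_n(P_q)$ approaches it are also not determined here.

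Theorem B does not replace the relative-entropy floor of \cite[Theorem D]{Az} for every law. It can vanish for densities that are not completely monotone. It also uses $f(0)$ and $\ell$, which are harder to estimate from data than bounded expectations.

\section{Technical proofs}\label{tech}

The obstacle to a variational argument is that a competitor must match the whole profile exactly. Lemmas 2 and 3 replace this constraint by a Lagrange multiplier. Lemma 4 records what the multiplier says about a new edge or a new phase, and Propositions 5--7 draw the consequences. A hat denotes the Laplace transform.

\subsection{Realizing nearby profiles at bounded cost}

\result{Lemma 2}{stable realization with two-way edges}
Let $\ell>0$. Let $\mathsf d$ be a real monic polynomial of degree $d\ge1$ with all zeros in $\operatorname{Re}z<-\ell$, and let $\mathsf p$ be a real polynomial of degree at most $d$. Common factors are allowed. Suppose the function $h$ with
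\[
\hat h(z)=\frac{\mathsf p(z)}{(z+\ell)\,\mathsf d(z)}
\]
is positive on $[0,\infty)$, and $e^{\ell u}h(u)$ has a positive limit. Then, for all pairs of the same form in a neighborhood of $(\mathsf p,\mathsf d)$, the corresponding functions are profiles of networks of uniformly bounded cost.

\begin{proof}
Partial fractions and the companion form give $h(u)=e^{-\ell u}(c+x_0e^{uT}\mathsf b)$. Here $c>0$, the $d\times d$ matrix $T$ has its spectrum in the open left half-plane, the column $\mathsf b$ is fixed, and $(c,x_0,T)$ depends continuously on $(\mathsf p,\mathsf d)$.

For small $\varepsilon>0$, the matrix $T'=T+\varepsilon\,\Id$ is still stable, and $c+x_1e^{uT'}\mathsf b$ is bounded below by a positive constant, where $x_1=x_0/(1-\varepsilon)$. Euler's scheme for a stable matrix converges uniformly on the half-line. So for large $\Lambda$ the matrix $M=\Id+T'/\Lambda$ satisfies $M^n\to0$ and $c+x_1M^n\mathsf b>0$ for all $n\ge0$.

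Let $X_0$ consist of the coordinate vectors and their negatives, scaled down so that $c+xM^n\mathsf b>0$ for all $x\in X_0$ and $n\ge0$. Choose $n_0\ge1$ with $xM^{n_0}\in\conv X_0$ for all $x\in X_0\cup\{x_1\}$, and put
\[
X=\{xM^n:\ x\in X_0\cup\{x_1\},\ 0\le n<n_0\}.
\]
Then $XM\subset\conv X$, and $0$ is interior to $\conv X$. Hence there are a stochastic matrix $\Pi$ on $X$ with $\sum_y\Pi_{xy}y=xM$ and a strictly positive probability vector $\nu_0$ on $X$ with barycenter $0$. Define
\[
L=\Lambda(\Pi-\Id)+\varepsilon(\mathbf1\nu_0-\Id),\qquad \nu=(1-\varepsilon)\delta_{x_1}+\varepsilon\nu_0,\qquad w_x=c+x\mathsf b .
\]
The generator $L$ has strictly positive off-diagonal entries, $\nu$ and $w$ are strictly positive, and
\[
\sum_yL_{xy}\,y=xT,\qquad \sum_x\nu_x\,x=x_0 .
\]
Since $X$ affinely spans $\mathbb R^d$, these equations, together with $L\mathbf1=0$ and $\nu\mathbf1=1$, can be solved continuously as $(x_0,T)$ varies. Strict positivity persists nearby. The equations imply $h(u)=\nu e^{u(L-\ell\,\Id)}w$.

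Finally put $g=(\ell\,\Id-L)^{-1}w$ and $g^*=\nu(\ell\,\Id-L)^{-1}$, both strictly positive, and set
\[
\beta_x=g_x^*g_x,\qquad F_{xy}=g_x^*L_{xy}g_y,\qquad F_{0x}=\nu_xg_x,\qquad F_{x0}=g_x^*w_x .
\]
Inflow and outflow at $x$ both equal $\beta_x(\ell-L_{xx})$. The matrix $S$ is $L-\ell\,\Id$ conjugated by $\operatorname{diag}(g)$, and the profile is $h$. All fluxes are positive and continuous in the data, so the cost is locally bounded.
\end{proof}

\subsection{A multiplier for the exact law}

Until the end of Section \ref{four}, fix an optimal petal $\cN$ with cost $\sigma>0$, profile $\rho$ and dominant eigenvalue $-\ell$. It has at least two phases.

A \emph{variation} is a family of networks $\cN_\epsilon$, for small $\epsilon>0$, on a fixed set of phases, with these properties:
\begin{itemize}[nosep]
\item the data $(\alpha_\epsilon,S_\epsilon,t_\epsilon)$ extend analytically to $\epsilon=0$, where they give the profile $\rho$;
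\item $-\ell$ is a simple eigenvalue of $S_0$, and all others have smaller real part;
\item $\sigma(\cN_\epsilon)=\sigma+\epsilon\dot\sigma+o(\epsilon)$.
\end{itemize}
Dots denote derivatives at $\epsilon=0$. For a function $h$ write $\Theta_h(z)=\hat h(0)-\hat h(z)$, and abbreviate $\Theta_{\rho_\epsilon}$ to $\Theta_\epsilon$ and $\Theta_\rho$ to $\Theta$.

\result{Lemma 3}{the multiplier}
There is a linear functional $\psi$ on the real rational functions of $z$ such that
\begin{enumerate}[label=(\alph*),nosep]
\item $\psi(\dot\Theta)\le\dot\sigma$ for every variation;
\item $\psi\big(R/(1+\tau z)\big)\to\psi(R)$ as $\tau\downarrow0$, whenever $R(z)=O(z^{-2})$ at infinity.
\end{enumerate}

\begin{proof}
Let $\mathcal E$ be the vector space of functions whose transforms have the form in Lemma 2, for this $\ell$ and any $d$, with no positivity requirement. For $h\in\mathcal E$ let $\mathcal V(h)\in[0,\infty]$ be the infimal cost of a network with profile $h$. Gluing and scaling show that $\mathcal V$ is convex and positively homogeneous. By Lemma 2 it is finite near $\rho$ on every line through $\rho$. Its directional derivative at $\rho$ is therefore finite and sublinear, and the Hahn--Banach theorem gives a linear subgradient $\psi_0$. By homogeneity and optimality,
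\begin{equation}\label{sub}
\psi_0(\rho)=\sigma,\qquad \psi_0\le\mathcal V\ \text{ on }\mathcal E .
\end{equation}
The function $(u\rho)'$ contains a term $ue^{-\ell u}$, so it is not in $\mathcal E$. Set $\psi_0((u\rho)')=0$. The map $h\mapsto\Theta_h$ is linear and injective, so we may define $\psi(\Theta_h)=\psi_0(h)$ and extend $\psi$ linearly to all rational functions.

\emph{(a)} The dominant eigenvalue $-\ell_\epsilon$ of a variation is analytic in $\epsilon$. Multiply all masses by $\ell_\epsilon/\ell$. This keeps the cost, moves that eigenvalue to $-\ell$, and changes $\dot\rho$ by a multiple of $(u\rho)'$. So we may assume
\[
\hat\rho_\epsilon=\frac{\mathsf p_\epsilon}{(z+\ell)\,\mathsf d_\epsilon}
\]
with coefficients analytic in $\epsilon$. Write $\rho_\epsilon=\rho+\epsilon\dot\rho+\epsilon^2g_\epsilon$. Then $\dot\rho,g_\epsilon\in\mathcal E$, and $\hat g_\epsilon$ has denominator $(z+\ell)\mathsf d_\epsilon\mathsf d_0^2$ and a numerator with bounded coefficients.

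Apply Lemma 2 to $\rho$, written with denominator $(z+\ell)\mathsf d_0^3$. For some fixed $c>0$, the values $\mathcal V(\rho\pm cg_\epsilon)$ stay bounded as $\epsilon\downarrow0$. By \eqref{sub}, $\psi_0(g_\epsilon)$ is bounded. Thus
\[
\sigma(\cN_\epsilon)\ge\psi_0(\rho_\epsilon)=\sigma+\epsilon\psi_0(\dot\rho)+O(\epsilon^2).
\]

\emph{(b)} Let $\mu>\ell$. The function $e^{-\mu u}$ is the profile of a one-phase network, so $\psi_0(e^{-\mu u})\le0$. By \eqref{tri} with $\Delta=4$, the function $e^{-\ell u}-\tanh^2(1)e^{-\mu u}$ is a profile of cost at most $4/\ell$. This bounds $\psi_0(e^{-\mu u})$ below, uniformly in $\mu$. For $h=e^{-u/\tau}$ we have $1/(1+\tau z)=1-\Theta_h/\tau$, so $\psi(1/(1+\tau z))=O(1/\tau)$. Now write
\[
\frac{R(z)}{1+\tau z}=\frac{R(-1/\tau)}{1+\tau z}+\frac{R(z)-R(-1/\tau)}{1+\tau z}.
\]
The first term contributes $O(\tau)$. The second is strictly proper with the same denominator as $R$. It converges to $R$ within this fixed finite-dimensional space, on which $\psi$ is continuous.
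\end{proof}

\subsection{The price of a new edge or a new phase}

Define rational functions $G_x,G_x^*$ for $x\in I_0$ by $G_0=G_0^*=1$ and
\[
\sum_{y\in I_0}Q_{iy}G_y=zG_i,\qquad \sum_{y\in I_0}Q^*_{iy}G_y^*=zG_i^*\qquad(i\in I).
\]
They are the transforms of the hitting time of the hub, forward and backward in time, and they are $O(1/z)$ for $x\in I$. On edges put $\theta_{xy}=\log(F_{xy}/F_{yx})$. Let
\[
Z_{xy}=\psi(zG_x^*G_y),\qquad \varphi(\theta)=\theta+1-e^{-\theta}.
\]
The function $\varphi$ is strictly increasing, $\partial_aJ(a,b)=\varphi(\log(a/b))$, and
\begin{equation}\label{add}
\varphi(\theta)+\varphi(\theta')=\varphi(\theta+\theta')+(1-e^{-\theta})(1-e^{-\theta'}).
\end{equation}

\result{Lemma 4}{first-order conditions}
There is a real matrix $U$ on $I_0$, with zero diagonal, such that:
\begin{enumerate}[label=(\roman*)]
\item $U_{xy}=\varphi(\theta_{xy})$ on edges.
\item $aU_{xy}+bU_{yx}\le J(a,b)$ for all $x\ne y$ and all $a,b>0$.
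\item If the vectors $v,v^*$ each sum to zero, then $\psi\big((v^*\!\cdot G^*)(v\cdot G)\big)=-v^{*\top}Uv$.
\item For $i,j\in I$ we have $Z_{ii}=0$ and
\[
Z_{ij}=\sum_{y\ne j}Q_{jy}\,(U_{ij}+U_{jy}-U_{iy})=\sum_{x\ne i}Q^*_{ix}\,(U_{xi}+U_{ij}-U_{xj}).
\]
\item If $0<\tau<1/\ell$ and $a,b$ are probability vectors on $I_0$ with the same support, then
\begin{equation}\label{ins}
\sum_xJ(a_x,b_x)\ \ge\ b^\top Ua+\psi\Big(\frac{\tau z\,(b\cdot G^*)(a\cdot G)}{1+\tau z}\Big).
\end{equation}
\end{enumerate}

\begin{proof}
Consider the bilinear form
\[
\mathcal D(g^*,g)=z\sum_i\beta_ig_i^*g_i+\sum_{x\ne y}F_{xy}\,g_x^*(g_x-g_y).
\]
If $g_0^*=1$, then $\mathcal D(g^*,G)=\sum_i\alpha_i(1-G_i)=\Theta$. By balance, the second sum in $\mathcal D$ also equals $\sum F_{xy}(g_y^*-g_x^*)g_y$. Hence $\mathcal D(G^*,g)$ depends only on $g_0$, and it equals $\Theta$ when $g_0=1$. For a perturbed network, with form $\mathcal D_\epsilon$ and forward transforms $G^\epsilon$, it follows that
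\[
\Theta_\epsilon-\Theta=(\mathcal D_\epsilon-\mathcal D)(G^*,G^\epsilon),
\]
where we extend $G^*$ by zero to any new phase. If no phase is added, this gives
\begin{equation}\label{var}
\dot\Theta=z\sum_i\dot\beta_iG_i^*G_i+\sum_{x\ne y}\dot F_{xy}\,G_x^*(G_x-G_y).
\end{equation}
Put $\Psi_{xy}=\psi(G_x^*G_y)$. We apply Lemma 3(a) to four kinds of variation.

Changing one mass, in either direction, gives $Z_{ii}=0$.

Changing the fluxes by a signed circulation on existing edges shows that $\varphi(\theta_{xy})-\Psi_{xx}+\Psi_{xy}$ annihilates all such circulations. So it equals $\phi_y-\phi_x$ for some $\phi$. Define, for all pairs,
\[
U_{xy}=\Psi_{xx}-\Psi_{xy}+\phi_y-\phi_x .
\]
This gives (i) and (iii). For (iv), write $Z_{ij}=Z_{ij}-Z_{jj}=\sum_yQ_{jy}(\Psi_{iy}-\Psi_{jy})$ and $Z_{ij}=Z_{ij}-Z_{ii}=\sum_xQ^*_{ix}(\Psi_{xj}-\Psi_{xi})$. Substitute the definition of $U$ and use the zero row sums.

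Next add $\epsilon a$ to $F_{xy}$ and $\epsilon b$ to $F_{yx}$ for a nonadjacent pair, and restore balance along existing edges. By (i), the existing edges contribute equally to $\dot\sigma$ and to $\psi(\dot\Theta)=\sum\dot F\,U$. What remains is (ii). For an adjacent pair, (ii) follows from (i) and the convexity and homogeneity of $J$.

Finally add a phase $\star$ of mass $\epsilon\tau$, with $F_{\star x}=\epsilon a_x$ and $F_{x\star}=\epsilon b_x$. Restore balance by a flow $\epsilon\dot F$ on existing edges with net outflow $\epsilon(a_x-b_x)$ at $x$. The rates out of $\star$ do not depend on $\epsilon$, and the extra eigenvalue of $S_0$ is $-1/\tau<-\ell$. So this is a variation. At $\epsilon=0$ we have $G_\star=a\cdot G/(1+\tau z)$, and \eqref{var} acquires the term $\sum_xb_xG_x^*(G_x-G_\star)$. Therefore
\[
\psi(\dot\Theta)=\sum\dot F\,U+(a-b)\cdot\phi+\sum_xb_x\Psi_{xx}-\psi\Big(\frac{(b\cdot G^*)(a\cdot G)}{1+\tau z}\Big),
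\]
while $\dot\sigma=\sum\dot F\,U+\sum_xJ(a_x,b_x)$. Since
\[
b^\top Ua=(a-b)\cdot\phi+\sum_xb_x\Psi_{xx}-\psi\big((b\cdot G^*)(a\cdot G)\big),
\]
we obtain \eqref{ins}.
\end{proof}

\subsection{Hidden affinities come from a potential}

Call a pair $(x,y)$ \emph{tight with affinity $\theta$} if $U_{xy}=\varphi(\theta)$ and $U_{yx}=\varphi(-\theta)$. The affinity is unique, and we denote it by $\theta_{xy}$. Edges are tight with their usual affinity, and diagonal pairs are tight with affinity zero. Equality holds in Lemma 4(ii) if and only if the pair is tight with affinity $\log(a/b)$. One direction is substitution, and the other is differentiation at the point of equality.

\result{Proposition 5}{all pairs of phases are tight}
There are real numbers $\zeta_i$ such that $U_{ij}=\varphi(\zeta_i-\zeta_j)$ for all $i,j\in I$.

\begin{proof}
Let $i,j,k\in I$ be distinct, with $k$ adjacent to $i$ and $(i,j)$ tight. We claim that $(k,j)$ is tight, with affinity $\theta_{ki}+\theta_{ij}$.

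For $x$ tight with $i$, put $\varrho_x=e^{\theta_{xi}}$. Choose $-Q_{ik}<v_k<0<v_j$, and set
\[
v=\sum_{x\in\{j,k\}}v_x(e_x-e_i),\qquad v^*=\sum_{x\in\{j,k\}}\varrho_xv_x(e_x-e_i),
\]
\[
\tilde a=Q_{i\cdot}+v,\qquad \tilde b=Q^*_{i\cdot}+v^*,\qquad a=e_i+\tau\tilde a,\qquad b=e_i+\tau\tilde b .
\]
For small $\tau$, the vectors $a,b$ are probability vectors with the same support. For $x\ne i$ in that support we have $b_x=\varrho_xa_x$, so $J(a_x,b_x)=a_xU_{ix}+b_xU_{xi}$. Also $a_i-b_i=\tau(v_i-v_i^*)$. Hence
\[
\sum_xJ(a_x,b_x)-b^\top Ua=\tau^2\big[(v_i-v_i^*)^2-\tilde b^\top U\tilde a\big]+o(\tau^2).
\]

Let $R=(v^*\!\cdot G^*)(v\cdot G)$, which is $O(z^{-2})$. We have $a\cdot G=(1+\tau z)G_i+\tau\,v\cdot G$, and similarly for $b\cdot G^*$. Expanding gives
\[
\frac{\tau z\,(b\cdot G^*)(a\cdot G)}{1+\tau z}=\tau zG_i^*G_i+\tau^2(\tilde b\cdot G^*)(\tilde a\cdot G)-\frac{\tau^2R}{1+\tau z}.
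\]
By $Z_{ii}=0$, Lemma 4(iii) and Lemma 3(b), the value of $\psi$ on this function is $\tau^2[-\tilde b^\top U\tilde a+v^{*\top}Uv]+o(\tau^2)$. So \eqref{ins} yields
\[
(v_i-v_i^*)^2\ge v^{*\top}Uv .
\]

On the other hand, \eqref{add} gives, for $x,y\in\{j,k\}$,
\[
\varrho_x(U_{xy}-U_{xi}-U_{iy})=\varrho_x\big[U_{xy}-\varphi(\log(\varrho_x/\varrho_y))\big]+(1-\varrho_x)(1-\varrho_y).
\]
Multiplying by $v_xv_y$ and summing,
\[
v^{*\top}Uv=(v_i-v_i^*)^2+v_kv_j\big[\varrho_kU_{kj}+\varrho_jU_{jk}-J(\varrho_k,\varrho_j)\big].
\]
Since $v_kv_j<0$, the bracket is nonnegative. By Lemma 4(ii) it is zero, which proves the claim.

The graph on $I$ is connected. Induction on graph distance now shows that every pair of phases is tight. The claim then says that $\theta_{kj}=\theta_{ki}+\theta_{ij}$ for every edge $\{k,i\}\subset I$ and every $j\in I$. Thus $\theta_{ij}$ is the sum of the affinities along any path in $I$ from $i$ to $j$. Fix a phase $j_0$ and take $\zeta_i=\theta_{ij_0}$.
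\end{proof}

\subsection{Collapse to two phases}

\result{Proposition 6}{rigidity}
An optimal petal of positive cost lumps to a symmetric triangle.

\begin{proof}
For phases adjacent to the hub, put
\[
\chi_i=\theta_{0i}=\log(t_i^*/t_i),\qquad \omega_i=\zeta_i+\chi_i .
\]
By Proposition 5 and balance,
\begin{equation}\label{cost}
\sigma=\sum_{i:\,t_i>0}\beta_i(t_i^*-t_i)\,\omega_i,\qquad \sum_i\beta_i(t_i^*-t_i)=0 .
\end{equation}
In particular $\omega$ is not constant.

Insert \eqref{add} into the first formula of Lemma 4(iv). The product terms sum to zero, because $\sum_{y\ne j}Q_{jy}(1-e^{-\theta_{jy}})=0$ by balance. The remaining terms with $y\in I$ vanish by Proposition 5. The second formula is treated in the same way. We obtain
\begin{equation}\label{Z}
Z_{ij}=t_j\big[\varphi(\zeta_i-\omega_j)-U_{i0}\big]=t_i^*\big[\varphi(\omega_i-\zeta_j)-U_{0j}\big],
\end{equation}
where a product is read as zero when its rate factor is zero.

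\emph{Every phase is adjacent to the hub.} If $t_i^*=0$, then \eqref{Z} gives $\varphi(\zeta_i-\omega_j)=U_{i0}$ for every $j$ with $t_j>0$. This would make $\omega$ constant.

\emph{The function $\omega$ takes two values.} We now have $U_{i0}=\varphi(-\chi_i)$ and $U_{0j}=\varphi(\chi_j)$. Suppose $D=\omega_i-\omega_j\ne0$. Then \eqref{Z} reads
\[
t_j\big[D+e^{\chi_i}(1-e^{-D})\big]=t_i^*\big[D+e^{-\chi_j}(1-e^{-D})\big].
\]
Put $X=1/t_i^*-1/t_j$ and $Y=1/t_j^*-1/t_i$, and divide by $t_i^*t_j$. This equation and the one with $i,j$ exchanged become
\[
DX=(1-e^{-D})\,Y,\qquad DY=(e^D-1)\,X .
\]
Since $(1-e^{-D})(e^D-1)=4\sinh^2(D/2)>D^2$, we get $X=Y=0$. Thus
\begin{equation}\label{swap}
\omega_i\ne\omega_j\quad\Longrightarrow\quad t_i^*=t_j,\quad t_i=t_j^*,\quad \chi_i=-\chi_j .
\end{equation}
If $\omega$ took three or more values, each phase would lie in a triple with distinct values. Then \eqref{swap} would force $\chi\equiv0$, contradicting \eqref{cost}.

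\emph{Lumping.} Call the two level sets $I_+$ and $I_-$. By \eqref{swap}, the pair $(t^*,t)$ equals some $(p,p')$ on $I_+$ and $(p',p)$ on $I_-$. By \eqref{cost}, $p\ne p'$ and the two classes have equal mass. Label them so that $p>p'$.

The potential $\zeta=\omega-\chi$ is constant on each class. Let $\delta=\zeta_+-\zeta_-$. Edges inside a class carry no current, so balance at a phase $i$ reads
\[
p-p'=(1-e^{-\delta})\sum_{j\in I_-}Q_{ij}\quad(i\in I_+),\qquad p-p'=(e^{\delta}-1)\sum_{j\in I_+}Q_{ij}\quad(i\in I_-).
\]
Hence $\delta>0$ and the partition is strongly lumpable, with the rates of a symmetric triangle. Edges inside a class cost nothing, and edges that are merged have equal affinities. So the cost is unchanged.
\end{proof}

\subsection{The factor four}\label{four}

\result{Proposition 7}{a necessary condition for an optimal triangle}
An optimal symmetric triangle satisfies
\begin{equation}\label{stab}
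e^\delta-1\ \le\ \frac{\cosh\Delta-1-\Delta^2/2}{\sinh\Delta-\Delta},
\end{equation}
and therefore $H>4\ell$.

\begin{proof}
Apply the preceding sections to the triangle itself. Put $\xi=p/p'$ and normalize $\zeta_+=0$. Then $e^{\chi_\pm}=\xi^{\pm1}$, $e^{\zeta_-}=\xi^2e^{-\Delta}$ and $\omega_+-\omega_-=\Delta$.

\emph{Step 1: insert a fast phase between $+$ and $-$.} Fix a positive probability vector $w=(w_+,w_-)$ and a real number $\omega$. Put $\bar t=w\cdot t$ and $W=\sum_jw_je^{\zeta_j}$. In \eqref{ins} take $a=w+\tau\sum_jw_jQ_{j\cdot}$, so that
\[
a_0=\tau\bar t,\qquad a\cdot G=(1+\tau z)\,w\cdot G .
\]
Take $b_0=\tau\bar t e^\omega/W$, and take $b_j$ proportional to $a_je^{\zeta_j}$ for $j=\pm$, with total mass $1-b_0$. Then $\zeta_j'=\log(b_j/a_j)$ differs from $\zeta_j$ by a constant, which tends to $-\log W$ as $\tau\downarrow0$. Since $U_{ij}=\varphi(\zeta_i'-\zeta_j')$, direct substitution gives
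\[
\sum_{j=\pm}J(a_j,b_j)-\sum_{i,j=\pm}b_iU_{ij}a_j=a_0\sum_{j=\pm}b_j\zeta_j'-b_0\sum_{j=\pm}a_j\zeta_j' .
\]
So \eqref{ins} becomes
\[
J(a_0,b_0)+a_0\sum_{j=\pm}b_j(\zeta_j'-U_{j0})-b_0\sum_{j=\pm}a_j(\zeta_j'+U_{0j})\ \ge\ \tau\sum_{x\in I_0}\sum_{j=\pm}b_xZ_{xj}w_j .
\]
Multiply by $W/\tau$ and let $\tau\downarrow0$. With
\[
E_1(y)=e^y-1-y,\qquad E_2(y)=(y-1)e^y+1,\qquad K_j(\omega)=e^{\zeta_j}\big[E_1(\omega-\omega_j)+e^{\chi_j}E_2(\omega-\omega_j)\big],
\]
the result is
\[
(w\cdot t)\sum_{j=\pm}w_jK_j(\omega)\ \ge\ w_+w_-\big(Z_{+-}+e^{\zeta_-}Z_{-+}\big).
\]
By \eqref{Z},
\[
Z_{+-}=p\big[\Delta+\xi(1-e^{-\Delta})\big],\qquad Z_{-+}=-p'\big[\Delta+(e^\Delta-1)/\xi\big],
\]
so $Z_{+-}+e^{\zeta_-}Z_{-+}=pK_+(\omega_-)$.

\emph{Step 2: move the new phase toward $-$.} The inequality is homogeneous in $w$, so we may take $w=(\epsilon,1)$:
\[
(p+\epsilon p')\big[K_-(\omega)+\epsilon K_+(\omega)\big]\ge\epsilon pK_+(\omega_-).
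\]
Set $\omega=\omega_-+\epsilon y$. The function $K_-$ has a double zero at $\omega_-$, and the terms of order $\epsilon$ cancel. At order $\epsilon^2$ we find $p(\frac12K_-''y^2+K_+'y)+p'K_+\ge0$ for all real $y$, with all functions evaluated at $\omega_-$. Hence $\xi(K_+')^2\le2K_+K_-''$. The three values are
\[
K_+=e^{-\Delta}\big[E_2(\Delta)+\xi E_1(\Delta)\big],\qquad K_+'=-e^{-\Delta}(e^\Delta-1+\xi\Delta),\qquad K_-''=\xi(\xi+1)e^{-\Delta}.
\]
Therefore
\[
(e^\Delta-1+\xi\Delta)^2\le2(\xi+1)\big[E_2(\Delta)+\xi E_1(\Delta)\big].
\]
The terms linear in $\xi$ cancel, since $E_1(\Delta)+E_2(\Delta)=\Delta(e^\Delta-1)$. What remains is
\[
e^\Delta(\sinh\Delta-\Delta)\le\xi^2\big(e^\Delta-1-\Delta-\Delta^2/2\big).
\]
As $e^\delta=e^\Delta/\xi^2$, this is \eqref{stab}.

\emph{Step 3: pass to decay rates.} The right side of \eqref{stab} is at most $\Delta/4$, by termwise comparison of power series. It is less than $1$, because $e^{-\Delta}<1-\Delta+\Delta^2/2$. With $y=\min\{1,\Delta/4\}$,
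\[
\delta\le\log(1+y)\le\frac y{\sqrt{1+y}}\le\frac y{\sqrt{1+y^2}}\le\tanh y\le\tanh(\Delta/4).
\]
Since $\tanh(\delta/4)<\delta/4$, formula \eqref{tri} gives $\ell/H<1/4$.
\end{proof}

\subsection{A ladder far from equilibrium}

\result{Proposition 8}{the matching upper bound}
As $q\to0$, $V_\infty(P_q)\le\frac23\log(1/q)+O(1)$.

\begin{proof}
Let $q$ be small. The decay rates of the dwell density of $P_q$ are $\ell=1+q-\sqrt q$ and $H=\ell+\gamma$, where $\gamma=2\sqrt q$. Put $y_j=(1+\sqrt q)2^{1-j}$, and let $n$ be the first index with $y_n\le\gamma/2$. On the phases $1,\dots,n$ use exit rates $t_j=H-y_j$ and nearest-neighbor rates $Q_{j,j-1}=b_j$, $Q_{j,j+1}=d_j$, where
\[
b_1=0,\qquad b_j=1\ \ (1<j<n),\qquad b_n=\gamma-y_n,\qquad d_j=2(b_j+y_j-\gamma).
\]
Then $d_n=0$, and $1\le d_j\le4$ for $j<n$. Also $2^{1-n}\le b_n\le1$, $t_1=q$, and $\frac12\le t_j\le2$ for $j\ge2$.

We have $(S+H\,\Id)\mathbf1=y$ and $(Sy)_j=y_j(b_j-d_j/2-t_j)=-\ell y_j$. So for every entrance law the survival function is a combination of $e^{-\ell u}$ and $e^{-Hu}$. Choose entrance probabilities $a_j=\varepsilon2^{-j}$ for $j\ge2$, put the remaining mass on phase $1$, and fix $\varepsilon$ by $a\cdot t=2q/(1+q)$. Then $\varepsilon$ is of exact order $q$. The survival function has the correct value and slope at zero, so with $\alpha=ra$ and $\beta=\alpha(-S)^{-1}$ the network realizes $P_q$.

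For $j\ge2$, the cycle $0\to1\to\dots\to j\to0$ has affinity
\[
\Delta_j=\log\frac{a_1}{q}+\sum_{i<j}\log\frac{d_i}{b_{i+1}}+\log\frac{t_j}{a_j},\qquad 0\le\Delta_j\le2\log\frac1q+cj,
\]
with an absolute constant $c$. These cycles form a cycle basis, so
\[
\sigma=\sum_{j\ge2}(F_{j0}-F_{0j})\Delta_j\le2r\log\frac1q+c\sum_jjF_{j0}.
\]
The last sum is $r$ times the mean index at which a sojourn ends. The index increases at rate at most $4$, so this mean is at most $\sum_jja_j+4m=O(1)$. Finally $r=(1+q)/3$.
\end{proof}

\section{Relation to prior work}

The closest work is \cite{Az}. The problem, the family $P_q$, attainment at fixed dimension, the priced problem and the first positive floor are all due to it, as is the seven-state upper bound quoted above. The ladder of Proposition 8 lies in what that paper calls the special branch. It also reports a companion result giving the order $(1-q)^2$ of $V_\infty(P_q)$ near equilibrium. Corollary B.1 identifies the constant.

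Minimizing entropy production over hidden models with prescribed statistics was studied by Ehrich \cite{Eh}, by Skinner and Dunkel \cite{SD}, and by Nitzan, Ghosal and Bisker \cite{NGB}; see \cite{Se} for a review. The use of masses and fluxes as variables and the merging argument of Lemma 1 appear in \cite{SD}. That paper also finds numerically that larger networks lower the cost under moment constraints. The equilibrium restriction on dwell densities is classical; see Tu \cite{Tu}. The recent excursion bound of Fiusa et al.\ \cite{Fi} requires a time-antisymmetric counting observable, which the signal $P_q$ does not supply.

Lemma 2 adapts the invariant-polytope method behind O'Cinneide's characterization of phase-type distributions \cite{OC}. We included the proof because we need two-way edges and a locally uniform cost bound. In Theorem B, the interior estimate is an instance of the Donsker--Varadhan bound on a principal eigenvalue \cite{DV}, and the boundary estimate uses a standard Jensen comparison between the Jeffreys divergence and the Bhattacharyya coefficient.

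To our knowledge, the new contributions are the structure theorem for finite optimizers, the resulting nonattainment for driven rings, the sojourn bound of Theorem B, and the two asymptotic formulas for $V_\infty(P_q)$. None of their proofs relies on numerical computation.

\end{document}
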